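# Pay per Product: Keeping Customer Personas Fresh under a Stream of Purchases

Claude

*Autonomous unpublished manuscript*

## Abstract

Customer personas can be generated by asking a large language model (LLM) to label some customers and spreading the labels by random walks on the purchase graph. However, every purchase changes the graph and may invalidate the buyer's label. This paper asks how many LLM calls keep the resulting user-persona affinities accurate over the whole life of a platform.

We show that the cost is governed by the catalog $V$. For any stream of $m$ purchases, with arbitrary label changes, $\Theta(|V|\epsilon^{-2}\log(m/|V|))$ calls are sufficient, and in the worst case necessary, to keep the purchase-weighted root-mean-square error at most $\epsilon$ after every purchase. The bound does not depend on the number of personas or the walk length. Two more logarithmic factors suffice when purchases react to the system's outputs. Requiring accuracy for each individual customer multiplies the worst-case cost by the largest number of products that one customer buys. For this stricter goal, we give an online scheme with error $(1+\eta)\epsilon$ whose cost, on every stream, is within a factor $O(\eta^{-3})$ of the best $\epsilon$-accurate scheme, even one that knows all future purchases.

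## 1 Introduction

An LLM can read a purchase history and describe the customer with personas such as *Bargain Hunter* or *Busy Parent*. Shi et al. [1] show that these descriptions improve recommendation and segmentation. Since LLM calls are expensive, their method `GPLR` labels only a set of prototype users. It infers personas for everyone else from a matrix of random-walk affinities.

The cost that motivates `GPLR` is a recurring one: Shi et al. estimate 2.4 million dollars per year for monthly relabeling of ten million customers. Their method and analysis, however, concern one snapshot. Rerunning it on a fixed fraction of the customers still costs $\Theta(|U|)$ calls per refresh, where $U$ is the customer set, and gives no guarantee between refreshes. A fixed panel of prototypes also keeps costing money, because its members keep shopping.

We therefore ask: *what is the lifetime cost of keeping the affinities fresh?* We assume nothing about the order of purchases or about how far one purchase can move a label.

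One might expect a cost proportional to the number of label changes. We show that a logarithmic number of calls per product suffices at any fixed accuracy. The reason is a cancellation. A customer who buys $d$ products needs up to $d$ labels, but a walk from her takes each product with probability only $1/d$. Her degree times her return probability is her share of the catalog, and these shares sum to at most $|V|$.

Our contributions are as follows.

- We propose `Fresh`, which flips one coin per purchase, and prove that its cost is optimal up to a constant factor (Theorems 1 and 2).
- We propose `TreeFresh`, which remains accurate when purchases depend on all earlier decisions of the system (Theorem 3).
- We determine the worst-case cost of accuracy for each individual customer at the default walk length of [1] (Theorem 4).
- We propose `OptFresh`, which is constant-competitive for this goal on every stream, given any fixed slack in the error (Theorem 5).

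## 2 Problem Formulation

This section describes purchase streams and then defines two accuracy goals.

### 2.1 Preliminaries

**Purchase streams.** A stream is a sequence $(u_1,v_1),\dots,(u_m,v_m)$ of distinct pairs in $U\times V$. Its first $t$ pairs form a bipartite graph $\mathsf G_t$, from which isolated nodes are omitted. We write $N_t(\cdot)$ for neighbor sets and $d_t(\cdot)$ for degrees. The *share* of a customer is $w_t(u)=\sum_{v\in N_t(u)}1/d_t(v)$, so that

$$\sum_u w_t(u)\le |V|,\qquad \sum_u d_t(u)=t. \tag{1}$$

**Labels.** *Version* $j$ is the history of $u_j$ just after purchase $j$. It is *live* until her next purchase. Its label $x_j$ is an arbitrary nonnegative vector, indexed by the persona set $R$, whose entries sum to at most 1. This covers the label rows of [1] for any fixed de-bias coefficients. One *call* reveals one label.

**Affinities.** Let $\mathbf L_t[u]$ be the label of the live version of $u$. For each edge $(u,v)$ of $\mathsf G_t$, let $\mathbf P_t[u,v]=1/d_t(u)$ and $\mathbf P'_t[v,u]=1/d_t(v)$, with all other entries zero. Following [1], define

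$$\mathbf\Pi_t=\frac1{\hat\ell}\sum_{\ell=1}^{\hat\ell}(\mathbf P_t\mathbf P_t')^{\ell},\qquad \mathbf\Psi_t=\mathbf\Pi_t\mathbf L_t .$$

Thus $\mathbf\Psi_t$ is the affinity matrix of a platform that pays for a call after every purchase.

**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\Delta$ | Largest customer degree in $\mathsf G_m$ |
| $J$ | $\lceil\log_2(1+m/\lvert V\rvert)\rceil$ |
| $H(d)$ | $\sum_{i\le d}1/i$, which is at most $\log_2(1+d)$ |
| $\lVert\cdot\rVert$ | Euclidean norm |

### 2.2 Keeping Affinities Fresh

**Schemes.** An *online* scheme sees purchase $t$, calls some versions $j\le t$, and outputs an estimate $\hat{\mathbf\Psi}_t$. A *clairvoyant* scheme knows the whole stream, though not the labels. It may call any versions, chosen adaptively, before producing all its estimates by any rule. Both kinds may be randomized.

The *cost* of a scheme on a stream is its expected number of calls, maximized over labelings. Except in Section 4.3, the stream and labels do not depend on the scheme's coins.

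**Goal.** We seek minimum cost under one of the following requirements, each imposed for all labelings.

**Definition 1.** A scheme is *$\epsilon$-accurate on average* if $\mathbb E[\mathrm{err}_t]\le\epsilon^2$ for every $t$, where

$$\mathrm{err}_t=\sum_u\frac{d_t(u)}{t}\,\big\|\hat{\mathbf\Psi}_t[u]-\mathbf\Psi_t[u]\big\|^2 .$$

**Definition 2.** A scheme is *$(\epsilon,\delta)$-accurate* if, for every $t$, every customer $u$ of $\mathsf G_t$ and every $r\in R$,

$$\Pr\big[\,|\hat{\mathbf\Psi}_t[u,r]-\mathbf\Psi_t[u,r]|>\epsilon\,\big]\le\delta.$$

For a given stream, $\mathrm{OPT}_\epsilon$ is the infimum of the costs of clairvoyant $(\epsilon,1/3)$-accurate schemes.

Definition 1 measures the error at the buyer of a random past purchase. It also controls the top-$k$ persona sets that `GPLR` outputs. If a customer's $k$-th and $(k+1)$-th affinities differ by at least $\gamma$, a wrong set requires squared error at least $\gamma^2/2$. Mistakes on such customers therefore have expected purchase weight at most $2\epsilon^2/\gamma^2$. Definition 2 is a randomized form of the absolute error guarantee in [1].

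## 3 Related Work

We review work on LLM-generated profiles, dynamic propagation and sampling.

Recent systems refresh a persona when the user visits [2], share LLM outputs within clusters of customers [3], or revise a persona when its predictions fail [4]. Dynamic PageRank and its extensions [5, 6, 7] maintain propagated values under edge updates. Like `RevAff` in [1], these algorithms take the node data as given and count running time. We know of no earlier tight bound on the number of labels that must be bought when labels expire as the graph grows.

Our estimators use inverse-probability weights [8] and square-root allocation [9]. For a single population total, Aronow and Lopatto [10] prove that independent sampling is minimax under unbiasedness. Logarithmic growth of a sample is familiar from reservoir sampling [11] and online active regression [12], where observed values stay valid. Krishnan et al. [13] use sampling to correct stale database views.

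The closest general tool is Cohen's multi-objective sampling [14], which samples each item in proportion to its largest weight in any query. The upper bound in Theorem 4 is an application of that idea, and Theorem 1 saves a factor $\Delta$ over it for average error. The optimality result in [14] concerns unbiased estimation of all subset sums. Theorem 5 competes with arbitrary schemes, and Section 5.2 shows a polynomial improvement over the rule of [14].

We also borrow proof techniques. The dyadic decomposition comes from continual counting [15], and estimating differences to withstand adaptive inputs follows Woodruff and Zhou [16]. The charging argument for Theorem 5 is in the style of greedy online covering [17]. Our lower bounds use the testing arguments of Le Cam and Assouad. Matching such bounds with linear estimators is classical in Gaussian models [18].

## 4 Solution Framework

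This section addresses accuracy on average. Proofs of all theorems appear in Appendix A.

### 4.1 Main Idea

Every walk reaches its last customer through a product, so it suffices to track one vector per product. Let $\mathbf Z_t[v]=\sum_{u\in N_t(v)}\mathbf L_t[u]$, and let $\mathbf D_t$ be the diagonal matrix of product degrees. Then

$$\mathbf\Psi_t=\mathbf K_t\mathbf D_t^{-1}\mathbf Z_t,\qquad \mathbf K_t=\frac1{\hat\ell}\sum_{\ell=1}^{\hat\ell}(\mathbf P_t\mathbf P'_t)^{\ell-1}\mathbf P_t .$$

The matrix $\mathbf K_t$ is row-stochastic. Each hop maps the degree vector of one side of the graph to that of the other, so $\sum_u d_t(u)\mathbf K_t[u,v]=d_t(v)$. If we output $\hat{\mathbf\Psi}_t=\mathbf K_t\mathbf D_t^{-1}\hat{\mathbf Z}_t$, Jensen's inequality gives

$$t\cdot\mathrm{err}_t\le\|\hat{\mathbf Z}_t-\mathbf Z_t\|_t^2,\qquad\text{where }\ \|\mathbf Y\|_t^2=\sum_{v:\,d_t(v)>0}\frac{\|\mathbf Y[v]\|^2}{d_t(v)}. \tag{2}$$

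Sampling a customer at rate $p$ adds variance at most $w_t(u)/p$ in this norm, and costs about $p\,d_t(u)$ calls over her lifetime. The balancing rate is proportional to $\sqrt{w_t(u)/d_t(u)}$. This is the square root of her return probability $(\mathbf P_t\mathbf P_t')[u,u]$.

### 4.2 One Coin per Purchase

> **Algorithm 1: `Fresh`.** On purchase $t$:
>
> 1. Set $p_t=\min\Big\{1,\ \epsilon^{-2}\sqrt{\dfrac{|V|\,w_t(u_t)}{t\,d_t(u_t)}}\Big\}$.
> 2. With probability $p_t$, call version $t$ and set $\hat{\mathbf L}[u_t]=x_t/p_t$. Otherwise set $\hat{\mathbf L}[u_t]=0$.
> 3. Output $\hat{\mathbf\Psi}_t=\mathbf\Pi_t\hat{\mathbf L}$.

The decision to call does not depend on $m$, $\hat\ell$ or any label.

**Theorem 1.** *For every stream, every $\hat\ell\ge1$ and every $\epsilon\in(0,1]$, `Fresh` is $\epsilon$-accurate on average and has cost at most $4|V|J/\epsilon^2$.*

**Theorem 2.** *Let $\hat\ell\ge 1$, $\epsilon\le1/32$ and $m\ge|V|/\epsilon^3$. On some stream of $m$ purchases, every clairvoyant scheme that is $\epsilon$-accurate on average has cost $\Omega(|V|J/\epsilon^2)$.*

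Since $m/|V|\le|U|$, the number of customers affects the cost only through a logarithm. Moreover, nobody buys twice in the stream of Theorem 2. Arbitrary label changes therefore raise the worst-case cost by at most a constant factor.

**Repeat purchases.** Suppose that buying the same product again may change the label while leaving the graph unchanged. Assume that the first $t$ purchases always contain at least $t/\kappa$ distinct pairs. Run `Fresh` with $\epsilon^2/\kappa$ in place of $\epsilon^2$, and with the buyer's purchase count in place of her degree. The same proof gives degree-weighted mean squared error at most $\epsilon^2$, at $\kappa$ times the cost bound.

### 4.3 Purchases That React to the System

Personas drive recommendations, which in turn drive purchases. To model this, let an adversary choose $(u_t,v_t,x_t)$ after seeing all earlier coins, calls and outputs. Such an adversary can bias `Fresh` by making labeled customers buy again. `TreeFresh` avoids this by sampling changes over time intervals fixed in advance.

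> **Algorithm 2: `TreeFresh`.** Start with $\hat{\mathbf Z}_0=0$. On purchase $t$:
>
> 1. Let $2^{\nu(t)}$ be the largest power of two dividing $t$, and let $s=t-2^{\nu(t)}$. Let $C$ be the set of customers who bought during $(s,t]$.
> 2. Set $\beta_t=\epsilon^2t/\log_2(2t)$ and $A=\sum_{u\in C}\sqrt{w_t(u)}$.
> 3. Select each $u\in C$ independently with probability $p_u=\min\{1,2A\sqrt{w_t(u)}/\beta_t\}$.
> 4. For each selected $u$, call her versions live at $t$ and, if there is one, at $s$. Form
> $$\mathbf Y_u[v]=\mathbf L_t[u]\,\mathbb 1[v\in N_t(u)]-\mathbf L_s[u]\,\mathbb 1[v\in N_s(u)].$$
> 5. Set $\hat{\mathbf Z}_t=\hat{\mathbf Z}_s+\sum_{u\text{ selected}}\mathbf Y_u/p_u$ and output $\mathbf K_t\mathbf D_t^{-1}\hat{\mathbf Z}_t$.

**Theorem 3.** *Against every such adversary, `TreeFresh` is $\epsilon$-accurate on average and makes at most $4|V|\epsilon^{-2}\log_2^3(2m)$ calls in expectation.*

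## 5 Accuracy for Every Customer

This section first determines the worst-case cost of Definition 2. It then gives a scheme whose cost adapts to the stream.

### 5.1 Worst-Case Cost

A customer who bought one niche product inherits her affinities from its buyers. If they shop often, her affinities change often, although she has almost no weight in Definition 1.

**Theorem 4.** *For every stream and every $\hat\ell\geq 1$, we have $\mathrm{OPT}_\epsilon\le3\Delta|V|J/\epsilon^2$, and an online scheme achieves this bound. Conversely, let $\hat\ell=1$, $\epsilon\le1/8$, $2\le\Delta\le|V|$ and $m\ge|V|\Delta^2/\epsilon^4$. Some stream with at most $m$ purchases and customer degrees at most $\Delta$ has $\mathrm{OPT}_\epsilon=\Omega(\Delta|V|J/\epsilon^2)$.*

### 5.2 A Competitive Scheme

Many streams are much cheaper than this worst case. To exploit them, a scheme must choose which versions to ignore without knowing which will matter later.

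The *request* of customer $u$ at time $t$ is the vector $b$ with $b_j=\mathbf\Pi_t[u,u_j]/(2\epsilon)$ for live $j$, and $b_j=0$ otherwise. Sums involving a request range over its support. Writing $z_j=2x_j[r]-1\in[-1,1]$, we have

$$\mathbf\Psi_t[u,r]=\tfrac12+\epsilon\sum_jb_jz_j .$$

Error $\epsilon$ thus corresponds to error 1 in $\sum_jb_jz_j$.

Fix $\eta,\delta\in(0,1)$ and put $B=3\ln(2/\delta)/\eta$. We charge a version of weight $b_j>0$, sampled at rate $p$, the penalty

$$g(b_j,p)=\begin{cases}\min\{b_j,\ Bb_j^2/p\},&p<1,\\ 0,&p\ge1,\end{cases}$$

with $g(b_j,0)=b_j$. The two terms in the minimum pay for ignoring the version and for sampling it. The penalty is nonincreasing in $p$.

> **Algorithm 3: `OptFresh`.** On purchase $t$:
>
> 1. Set $p_t=0$ and draw $\xi_t$ uniformly from $[0,1)$.
> 2. For each request $b$ at time $t$: while $\sum_jg(b_j,p_j)>1+2\eta/3$, simultaneously increase each $p_j$ in the support of $b$ by $\epsilon\,g(b_j,p_j)/t^2$.
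> 3. Call every live version $j$ with $\xi_j<p_j$ that has not yet been called.
> 4. For each request $b$ and each persona, output
> $$\frac12+\epsilon\sum_{j:\ p_j\ge\min\{1,Bb_j\}}\frac{b_jz_j\,\mathbb 1[\xi_j<p_j]}{\min\{p_j,1\}} .$$

**Theorem 5.** *Let $\epsilon\in(0,1/2)$. On every stream and for every $\hat\ell\geq 1$, `OptFresh` is $((1+\eta)\epsilon,\delta)$-accurate and has cost*

$$O\big(\eta^{-3}\log(2/\delta)\big)\cdot\mathrm{OPT}_\epsilon .$$

*Its loop runs $O(m^3/\epsilon)$ times in total.*

The ratio does not depend on the size of the platform. In particular, choosing calls from earlier answers, as the sampler in `GPLR` does, saves at most a constant factor against worst-case labels, up to the slack $\eta$. Taking $\delta=1/(3m^2|R|)$ makes all entries accurate at all times simultaneously, with probability at least $2/3$.

**Case study.** Fix $\epsilon$ and $\hat\ell=1$, and let $c=\lceil1/\epsilon\rceil$. Each of $n$ niche products is bought by $c$ one-time customers and then by its own regular customer. The $n$ regulars then buy $n$ further products, one product per round and always in the same customer order. Every version of a regular has weight $1/(c+1)$ in some row of the attention matrix $\mathbf\Pi_t$. The largest-weight rule of [14] therefore makes $\Omega(n^2)$ calls.

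A cheaper scheme splits each affinity according to the product on the walk.

- For niche products, it labels all one-time customers and substitutes $1/2$ for the regular's entry. This causes error below $\epsilon/2$.
- Through the further products, the $i$-th regular has weight at most $1/i$. Sampling her versions at rate $\min\{1,12/(\epsilon^2i)\}$ gives variance at most $\epsilon^2/12$.

By Chebyshev's inequality, $\mathrm{OPT}_\epsilon=O(n\log n)$. Hence `OptFresh` makes $O(n\log n)$ calls for fixed $\eta$ and $\delta$.

## 6 Conclusion

Keeping affinities accurate on average costs, in the worst case, $\Theta(\epsilon^{-2})$ calls per product for each doubling of the purchase log. Protecting every customer can cost $\Delta$ times more, and one online scheme is nearly optimal for that goal on every stream.

These results are theoretical, and we report no experiments. The bound of Theorem 1 improves on one call per purchase only when products average more than $4J/\epsilon^2$ buyers, which for small $\epsilon$ exceeds the datasets of [1]. We leave open whether the extra logarithms in Theorem 3 and the slack in Theorem 5 are necessary.

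## Appendix A. Proof of Theorems

### A.1 Proof of Theorem 1

**Accuracy.** The output has the form required by (2), with $\hat{\mathbf Z}_t[v]=\sum_{u\in N_t(v)}\hat{\mathbf L}[u]$. Let $I_j$ indicate that version $j$ was called. A live version $j$ contributes $(I_j/p_j-1)x_j$ to each row $v\in N_t(u_j)$ of $\hat{\mathbf Z}_t-\mathbf Z_t$. Different versions contribute independently and with mean zero. Since $\|x_j\|\le1$,

$$\mathbb E\|\hat{\mathbf Z}_t-\mathbf Z_t\|_t^2\le\sum_{j\text{ live},\ p_j<1}\frac{w_t(u_j)}{p_j}.$$

For a live $j$ we have $j\le t$, $d_j(u_j)=d_t(u_j)$ and $w_j(u_j)\ge w_t(u_j)$. The sum is therefore at most

$$\epsilon^2\sqrt{t/|V|}\,\sum_u\sqrt{w_t(u)d_t(u)}\le\epsilon^2t,$$

by Cauchy–Schwarz and (1). Now apply (2).

**Cost.** The first $|V|$ purchases cost at most $|V|$. Split the rest into at most $J$ phases $(T,T']$, where $T=2^i|V|$ for $i\ge0$ and $T'=\min\{2T,m\}$.

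Fix phase $i$. Let $k(u,v)$ be the position of $u$ in the order of buyers of $v$, and set

$$\bar w(u)=\sum_{v\in N_{T'}(u)}\frac1{\max\{d_T(v),k(u,v)\}} .$$

Then $w_t(u)\le\bar w(u)$ throughout the phase. Summing product by product gives

$$\sum_u\bar w(u)\le W_i:=\sum_{v\in V}\big(1+H(d_{T'}(v))-H(d_T(v))\big).$$

Suppose $u$ makes $n_u$ purchases in the phase, so $\sum_un_u\le T$. At the $a$-th of them her degree is at least $a$, and $\sum_{a\le n_u}a^{-1/2}\le2\sqrt{n_u}$. Hence

$$\sum_{T<t\le T'}p_t\le\frac{2}{\epsilon^2}\sqrt{\frac{|V|}T}\sum_u\sqrt{\bar w(u)n_u}\le\frac2{\epsilon^2}\sqrt{|V|W_i}.$$

The harmonic terms telescope over the phases. By concavity of the logarithm,

$$\sum_{v\in V}H(d_m(v))\le|V|\log_2(1+m/|V|)\le|V|J, \tag{3}$$

so $\sum_iW_i\le2|V|J$. By Cauchy–Schwarz over the phases, the total cost is at most $|V|+2\sqrt2\,|V|J/\epsilon^2\le4|V|J/\epsilon^2$. ∎

### A.2 Proof of Theorem 2

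In all lower bounds, a label is a bit placed in one fixed persona coordinate. We use the following standard fact.

**Lemma 6.** *Consider two distributions of labels and a set $F$ of versions. Under each, the bits in $F$ are independent of one another and of the labels outside $F$. Their means are $\alpha_j$ and $\alpha'_j$ respectively, all in $[1/4,3/4]$. The labels outside $F$ have the same law under both.*

*Let a scheme's* view *consist of its coins, its calls with their answers, and all labels outside $F$. If $q_j$ is the probability of calling $j$ under the first distribution, the total variation distance between the two laws of the view satisfies*

$$\mathrm{TV}^2\le\frac83\sum_{j\in F}q_j(\alpha_j-\alpha_j')^2 .$$

*Proof.* We may assume that no call is repeated. Apply the chain rule for relative entropy call by call, as in [19, Lemma 15.1]. Only answers in $F$ contribute, so the divergence is $\sum_{j\in F}q_j\,\mathrm{KL}(\mathrm{Ber}(\alpha_j)\,\|\,\mathrm{Ber}(\alpha'_j))$. Each Bernoulli divergence is at most

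$$\frac{(\alpha_j-\alpha_j')^2}{\alpha'_j(1-\alpha'_j)}\le\frac{16}3(\alpha_j-\alpha'_j)^2.$$

Pinsker's inequality completes the proof. ∎

**The stream.** Each purchase is made by a new customer, and products are bought in round-robin order. For every $\hat\ell$, a customer's affinity is the mean bit among the buyers of her product.

Consider the powers of two $k$ with $1/(4\epsilon^2)\le k\le m/(2|V|)$. Their number is at least

$$\log_2(\epsilon^2m/|V|)\ge\tfrac13\log_2(m/|V|)=\Omega(J).$$

Block $(v,k)$ consists of buyers $k+1,\dots,2k$ of $v$. The blocks are disjoint. Give each block an independent uniform sign $\sigma$, and draw its bits independently with mean $\frac12+8\epsilon\sigma$. All other bits are zero.

**Calls in one block.** At time $2k|V|$, let $y_v$ be the mean bit of the $2k$ buyers of $v$, and let $\hat y_v$ be the mean of their estimated affinities. By convexity, the average over $v$ of $\mathbb E(\hat y_v-y_v)^2$ is at most $\epsilon^2$. So at least half of the products satisfy $\mathbb E(\hat y_v-y_v)^2\le2\epsilon^2$.

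Fix such a product. Let $\mu$ be the mean bit of block $(v,k)$, and let $\mu'$ be that of the first $k$ buyers. The statistic $\hat\mu=2\hat y_v-\mu'$ is determined by the view, with $F$ equal to the block. We have

$$\mathbb E(\hat\mu-\mu)^2\le8\epsilon^2,\qquad \mathbb E(\mu-\tfrac12-8\epsilon\sigma)^2\le\frac1{4k}\le\epsilon^2 .$$

The triangle inequality gives $\mathbb E(\hat\mu-\frac12-8\epsilon\sigma)^2\le16\epsilon^2$. By Markov's inequality, the sign of $\hat\mu-\frac12$ equals $\sigma$ with probability at least $3/4$.

The views under the two signs therefore have $\mathrm{TV}\ge1/2$. By Lemma 6, under either sign the scheme makes $\Omega(\epsilon^{-2})$ expected calls in the block. There are $\Omega(|V|J)$ such blocks. Summing over them bounds the expected number of calls under the random labeling, and hence under some fixed labeling. ∎

### A.3 Proof of Theorem 3

**Accuracy.** Write $\mathbf X_t=\hat{\mathbf Z}_t-\mathbf Z_t$. Condition on everything up to and including the choice of $(u_t,v_t,x_t)$. This fixes $\mathbf X_s$, the norm $\|\cdot\|_t$, and the matrices $\mathbf Y_u$ for all $u\in C$.

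Since $\mathbf Z_t-\mathbf Z_s=\sum_{u\in C}\mathbf Y_u$, the difference $\mathbf X_t-\mathbf X_s$ is a sum of conditionally independent terms with mean zero. Two nonnegative vectors of norm at most 1 have squared distance at most 2, so $\|\mathbf Y_u\|_t^2\le2w_t(u)$. The conditional second moment of $\|\mathbf X_t-\mathbf X_s\|_t$ is thus at most

$$\sum_{u\in C:\ p_u<1}\frac{2w_t(u)}{p_u}\le\beta_t.$$

Degrees only grow, and $\mathbf X_s$ vanishes on products absent from $\mathsf G_s$. Hence $\|\mathbf X_s\|_t\le\|\mathbf X_s\|_s$, and

$$\mathbb E\|\mathbf X_t\|_t^2\le\mathbb E\|\mathbf X_s\|_s^2+\beta_t .$$

Each use of this recurrence removes a binary one from $t$, so it is used at most $\log_2(2t)$ times. The sequence $\beta_t$ is nondecreasing on the positive integers. Therefore $\mathbb E\|\mathbf X_t\|_t^2\le\epsilon^2t$, and (2) applies.

**Cost.** By Cauchy–Schwarz and (1), $A^2\le|C||V|\le2^{\nu(t)}|V|$. Step $t$ makes at most $2\sum_up_u\le4A^2/\beta_t$ expected calls. Grouping the steps by $\nu(t)$, the total is at most

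$$\frac{4|V|\log_2(2m)}{\epsilon^2}\sum_{t\le m}\frac{2^{\nu(t)}}t\le\frac{4|V|\log_2^2(2m)\,H(m)}{\epsilon^2}\le\frac{4|V|\log_2^3(2m)}{\epsilon^2}.\qquad∎$$

### A.4 Proof of Theorem 4

The next lemma extracts from any accurate scheme one vector of rates that serves all requests. It is also the basis of Theorem 5.

**Lemma 7.** *Take a clairvoyant $(\epsilon,1/3)$-accurate scheme, and let $q_j$ be its probability of calling $j$ when the labels are independent fair bits. For any request $b$, define the following subsets of its support:*

$$S=\{j:q_j<\min\{b_j,1\}/6\},\qquad F=\{j\notin S:q_j\le2^{-11}\}.$$

*Then (i) $\sum_{j\in S}b_j\le1$, and (ii) $\sum_{j\in F}b_j^2/q_j\le256$.*

*Proof.* Here $z_j\in\{\pm1\}$. After rescaling, the scheme's output $\hat y$ is within 1 of $\sum_jb_jz_j$ with probability at least $2/3$, for every $z$.

(i) Suppose not, and choose an inclusion-minimal $S'\subseteq S$ with $\sum_{S'}b_j>1$. Removing one element leaves weight at most 1, so $\sum_{S'}\min\{b_j,1\}\le2$. Hence $\sum_{S'}q_j<1/3$.

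With probability above $2/3$, no version in $S'$ is called. This event, and the output on it, are determined by the coins and the bits outside $S'$. Keep those bits random, and set $z$ on $S'$ either to all $+1$ or to all $-1$. The two targets differ by more than 2, so on this event the scheme fails for at least one of them. The two failure probabilities then sum to more than $2/3$, a contradiction.

(ii) For $j\in F$ we have $\min\{b_j,1\}\le6q_j<1$, so $0<b_j\le6q_j$. Suppose that $\Gamma=\sum_Fb_j^2/q_j>256$. Compare fair bits with the product distribution in which

$$\mathbb Ez_j=\theta_j:=\frac{b_j}{4q_j\sqrt\Gamma}<\frac12\qquad(j\in F)$$

and the other bits stay fair. The bit means differ by $\theta_j/2$, and $\sum_Fq_j\theta_j^2=1/16$. Lemma 6 gives $\mathrm{TV}\le1/\sqrt{24}<0.21$.

The sum $\sum_Fb_jz_j$ has mean $0$ under the first distribution and $\sqrt\Gamma/4$ under the second. Also $\sum_Fb_j^2\le2^{-11}\Gamma$. By Hoeffding's inequality, it deviates from its mean by $\sqrt\Gamma/16$ or more in a given direction with probability at most $e^{-4}$.

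The statistic $\hat y-\sum_{j\notin F}b_jz_j$ is determined by the view. Since $\sqrt\Gamma/16>1$, it lies below $\sqrt\Gamma/8$ under the first distribution and above $\sqrt\Gamma/8$ under the second, each with probability at least $2/3-e^{-4}$. Thus $\mathrm{TV}\ge1/3-2e^{-4}>0.29$, a contradiction. ∎

**Upper bound.** Run `Fresh` with the rate $p_t=\min\{1,3w_t(u_t)/\epsilon^2\}$. If $j$ is live at time $t$, then

$$\mathbf\Pi_t[u,u_j]=\sum_{v\in N_t(u_j)}\frac{\mathbf K_t[u,v]}{d_t(v)}\le w_j(u_j).$$

Each estimated entry is unbiased, with variance at most

$$\sum_{j\text{ live},\ p_j<1}\frac{\mathbf\Pi_t[u,u_j]^2}{p_j}\le\frac{\epsilon^2}3.$$

Chebyshev's inequality gives $(\epsilon,1/3)$-accuracy. An edge $(u,v)$ contributes at most $1/k(u,v)$ to each of at most $\Delta$ terms of $\sum_tw_t(u_t)$. By (3), this sum is at most $\Delta|V|J$, which gives the cost bound.

**Lower bound.** Take $\lceil|V|/2\rceil$ niche products and $h=\lfloor\Delta/2\rfloor$ common products. First, each niche product is bought by its own one-time customer. Then run stages $k=k_0,2k_0,4k_0,\dots$, where $k_0=\lceil\epsilon^{-2}\rceil$.

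In stage $k$, each niche product gains $k$ new customers. There follow $h$ rounds, and in round $i$ all customers of the stage buy common product $i$. Customer degrees are at most $h+1\le\Delta$. At most $3k|V|\Delta$ purchases occur by the end of stage $k$. The assumption on $m$ therefore leaves room for at least $\frac12\log_2(m/|V|)-2=\Omega(J)$ stages.

Fix a stage $k$, a round and a niche product $v$. Let $Q$ be the $k$ versions created in that round by buyers of $v$. Apply Lemma 7 to the request of the one-time buyer of $v$ at the end of the round. Product $v$ has at most $2k$ buyers, so $b_j\ge1/(4\epsilon k)$ on $Q$. By (i), $|Q\cap S|\le4\epsilon k\le k/2$. One of two cases therefore holds.

- At least $k/4$ members of $Q$ have $q_j>2^{-11}$. Then $\sum_Qq_j\ge2^{-13}\epsilon^{-2}$.
- At least $k/4$ members lie in $F$. Then Cauchy–Schwarz and (ii) give $\sum_Qq_j\ge\big(\sum_{Q\cap F}b_j\big)^2/256\ge2^{-16}\epsilon^{-2}$.

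There are $\Omega(\Delta|V|J)$ disjoint sets $Q$, and the scheme's cost is at least $\sum_jq_j$. ∎

### A.5 Proof of Theorem 5

**Termination.** Since $g(b_j,p)\le b_j\le1/(2\epsilon)$, an increment of $p_j$ at time $t\ge j$ is at most $1/(2j^2)$. Rates stop growing once they reach 1, so they stay below $3/2$. Each iteration raises $\sum_jp_j$ by more than $\epsilon/m^2$. There are thus $O(m^3/\epsilon)$ iterations.

The rates depend only on the stream, and $p_j$ changes only while $j$ is live. The cost is therefore at most the final value of $\sum_jp_j$.

**Accuracy.** Fix a request and a persona. Penalties never increase, so $\sum_jg(b_j,p_j)\le1+2\eta/3$ in Step 4. Measure errors in units of $\epsilon$.

Versions with $p_j\ge1$ contribute no error. A version with $p_j<\min\{1,Bb_j\}$ is omitted and contributes at most $b_j=g(b_j,p_j)$. Each remaining version has $Bb_j\le p_j<1$ and contributes

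$$Y_j=b_jz_j\big(\mathbb 1[\xi_j<p_j]/p_j-1\big).$$

These variables are independent, have mean zero, and satisfy $|BY_j|\le1$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb Ee^{\pm BY_j}\le\exp(B^2b_j^2/p_j)=\exp\big(B\,g(b_j,p_j)\big).$$

By Markov's inequality, $|\sum_jY_j|$ exceeds the total penalty of these versions by more than $\eta/3$ with probability at most $2e^{-B\eta/3}=\delta$. Outside this event, the total error is at most $1+\eta$.

**Cost.** Take any clairvoyant $(\epsilon,1/3)$-accurate scheme, and let $q$ be as in Lemma 7. Define comparison rates

$$p_j^*=Mq_j,\qquad M=\max\{2^{11},\,768B/\eta\}.$$

Under $p^*$, the penalty of any request is at most 1 on $S$ and at most $256B/M\le\eta/3$ on $F$. It is zero elsewhere, because there $p_j^*>1$. Thus every request satisfies

$$\sum_jg(b_j,p_j^*)\le1+\eta/3. \tag{4}$$

Call $j$ *deficient* in an iteration if $p_j<p^*_j$ at its start. By monotonicity and (4), the other versions have total penalty at most $1+\eta/3$. The overall penalty exceeds $1+2\eta/3$, and increments are proportional to penalties. Deficient versions therefore receive at least a fraction

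$$\frac{\eta/3}{1+2\eta/3}\ge\frac\eta5$$

of the increase in that iteration.

Over the whole stream, version $j$ receives at most $p_j^*+1/(2j^2)$ while deficient. Hence

$$\sum_jp_j\le\frac5\eta\Big(M\sum_jq_j+1\Big).$$

At time 1, the only request has $b_1=1/(2\epsilon)>1$. Lemma 7(i) forces $q_1\ge1/6$, which absorbs the additive term. Finally, $M=O(\eta^{-2}\log(2/\delta))$, and $\sum_jq_j$ is at most the cost of the clairvoyant scheme. Taking the infimum over such schemes completes the proof. ∎
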